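# Optimal Basis Construction from Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear value-function approximator can be improved by adding its own Bellman error to its basis. One such basis function (BEBF) multiplies the squared error by at most $\gamma^2$, where $\gamma$ is the discount factor, and this factor is known to be attained. We show that no other way of using Bellman errors has a better worst case. Consider any randomized, adaptive, nonlinear procedure that observes exact Bellman errors for $m$ rounds and then proposes basis functions. The minimax error ratio is exactly $\gamma^{2m}$ over all Markov chains, and exactly $T_m(1/\gamma)^{-2}$ over reversible chains, where $T_m$ is the Chebyshev polynomial. BEBFs attain both values. The lower bounds persist if the procedure can also multiply by the transposed transition matrix, propose a number of basis functions proportional to the number of states, and obtain their optimal weights for free. They follow from a more general result: every chain has counterparts with almost the same BEBF error on which BEBFs are almost optimal.

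## 1. Introduction

Policy evaluation on a large state space is often carried out in the span of a few basis functions, and its accuracy then depends on how they are found. A standard rule appends the current Bellman error to the basis (Parr et al., 2007). The resulting Bellman error basis functions (BEBFs) span a Krylov space of the transition matrix (Petrik, 2007; Parr et al., 2008), which leads to error bounds in terms of Chebyshev polynomials (Mahadevan and Liu, 2010).

Sun et al. (2011, Proposition 1) determined the worst case of one step of this rule. The squared error is multiplied by at most $\gamma^2$, and equality can occur. Since this is slow when $\gamma$ is near one, they proposed adding the value function of the Bellman error (V-BEBF), which removes the error entirely. The V-BEBF must itself be computed, however. Their result leaves open whether the factor $\gamma^2$ is a weakness of one rule or a limit on the information that Bellman errors carry.

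Existing lower bounds do not decide this. Those for Markov chains confine the iterates to the linear span of earlier iterates and their Bellman errors (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023), which excludes random features, state aggregation and other nonlinear constructions. Those for unrestricted algorithms hide a matrix by rotating it (Nemirovsky and Yudin, 1983; Braverman et al., 2020; Chewi et al., 2024; Dereziński et al., 2026), and a rotated transition matrix is no longer a transition matrix. Sign constraints do help an algorithm: a graph Laplacian can be learned spectrally from a number of matrix-vector products that is polylogarithmic in its size and condition number (Jambulapati et al., 2023).

In this paper we extend the worst case of Sun et al. from one step of one rule to any number of steps of every randomized procedure, with no loss in the constant. The hard chains consist of many shuffled copies of a small chain, with a slight random perturbation. On such a chain, an arbitrary procedure learns essentially no more about a typical state than what its neighborhood reveals.

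Section 2 recalls BEBFs, and Section 3 states the results. Section 4 describes the hard chains. The proofs are in the appendix.

## 2. Background

Let $P$ be the transition matrix of a Markov chain on $S$ states, and let the diagonal matrix $D$ hold a stationary distribution of full support. Given a reward $r\ne0$ and a discount factor $\gamma\in(0,1)$, put

$$L=I-\gamma P,\qquad v=L^{-1}r,\qquad H=(1-\gamma)^{-1}.$$

The *Bellman error* of a function $x$ is $r-Lx$. The matrix $P$ is nonexpansive in the norm $\|x\|_D=(x^\top Dx)^{1/2}$, so $\|L\|\le2$ and $\|L^{-1}\|\le H$ in that norm. For doubly stochastic matrices we take $D$ uniform.

The objective is $J(x)=(v-x)^\top K(v-x)$. Here either $K=D$, the mean square value error (MSVE), or $K=L^\top DL$, the mean square Bellman error (MSBE).[^1] Basis functions with span $F$ achieve the error ratio

$$\rho(F)=\min_{x\in F}J(x)/J(0).$$

Adding the Bellman error to $x$ turns the error $e=v-x$ into $\gamma Pe$, so each BEBF multiplies $\rho$ by at most $\gamma^2$. In particular each BEBF is a new direction until the error vanishes. The first $m$ of them therefore achieve the ratio of the Krylov space $\mathcal K_m(P,r)=\mathrm{span}(r,Pr,\dots,P^{m-1}r)$, namely

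$$\rho(\mathcal K_m(P,r))=\min_{\deg p\le m,\ p(1/\gamma)=1}\frac{\|p(P)w\|_D^2}{\|w\|_D^2},\tag{1}$$

where $w=v$ for the MSVE and $w=r$ for the MSBE. The choice $p(z)=(\gamma z)^m$ bounds this by $\gamma^{2m}$. For reversible $P$, the choice $p=T_m/T_m(1/\gamma)$ bounds it by $T_m(1/\gamma)^{-2}$.

These definitions also apply to any matrix $A$ with $\|A\|\le1$ on a Euclidean space, and any vector $r_0\neq 0$. We then write $L_0$, $v_0$ and $\rho_0$.

[^1]: Sun et al. state their bound for every positive definite $K$, but their proof needs $P$ to be nonexpansive in the $K$-norm, as it is for these two choices. For the two-state swap with $\gamma=1/2$, $v=(4,1)^\top$ and $K=\mathrm{diag}(1,14)$, we have $v^\top Kr=0$, so the first BEBF achieves nothing.

## 3. The best basis from Bellman error

An *$(m,k)$-learner* works in $m$ rounds and sees at most $k\ge m$ Bellman errors in total. In the first round it receives $r$, the Bellman error of the zero function. In each later round it submits a batch of functions and receives their Bellman errors, exactly and at every state. It then outputs basis functions, whose span we call $F$.

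Its choices may be arbitrary measurable functions of its observations and its private randomness. A *two-sided* learner also receives $P^\top x$ for every submitted $x$. Computing the BEBF space $\mathcal K_m(P,r)$ requires only an ordinary $(m,m)$-learner.

**Theorem 1.** *Fix $\gamma\in(0,1)$, integers $k\ge m\ge1$, a tolerance $\epsilon\in(0,\frac12]$ and either objective. In each case below there is a $\delta>0$ such that, for infinitely many $S$, some distribution of pairs $(P,r)$ on $S$ states has the following property. Every two-sided $(m,k)$-learner with $\dim F\le\delta S$ obeys the stated bound with probability at least $1-\epsilon$.*

1. *$P$ is ergodic and doubly stochastic, and $\rho(F)\ge\gamma^{2m}-\epsilon$.*
2. *$P$ is ergodic and symmetric, and $\rho(F)\ge T_m(1/\gamma)^{-2}-\epsilon$.*

*For the MSVE, case 1 holds with some $S\le(kH/\epsilon)^{O(k)}$ and $\delta S\ge\sqrt S$.*

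Together with Eq. 1, this gives exact minimax values. Over $(m,k)$-learners that output any fixed number $n\ge m$ of basis functions,

$$\inf_{\text{learners}}\ \sup_{P,\,r}\ \mathbb E\,\rho(F)=\gamma^{2m},\qquad \inf_{\text{learners}}\ \sup_{P\text{ reversible},\,r}\ \mathbb E\,\rho(F)=\frac1{T_m(1/\gamma)^2}.$$

Neither value depends on $k$, so only the number of rounds matters.

Theorem 1 comes from a statement about individual instances. From here on, **text in square brackets applies to two-sided learners only**. For them, $\mathcal K_m(A,r_0)$ denotes the span of all products of fewer than $m$ factors $A$ or $A^\top$ applied to $r_0$.

**Theorem 2.** *Fix $\gamma,k,m,\epsilon$ and the objective as above. Let $\|A\|\le1$ and $r_0\ne0$, and put $\rho^*=\rho_0(\mathcal K_m(A,r_0))$. There is a $\delta>0$ such that, for infinitely many $S$, some distribution of pairs $(P,r)$ on $S$ states has these properties:*

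1. *$P$ is ergodic and doubly stochastic, and it is symmetric if $A$ is.*
2. *$\rho(\mathcal K_m(P,r))\le\rho^*+\epsilon$.*
3. *Every [two-sided] $(m,k)$-learner with $\dim F\le\delta S$ has $\rho(F)\ge\rho^*-\epsilon$ with probability at least $1-\epsilon$.*

Any Markov chain, taken with its stationary norm, can serve as $A$.

### 3.1. Comparison with earlier bounds

The worst-case factor of Sun et al. corresponds to $m=1$ and $F=\mathrm{span}(r)$. The upper bounds after Eq. 1 are classical, as is the sharpness of the Chebyshev bound among Krylov methods (Greenbaum, 1979). Our contribution is the matching lower bound for unrestricted learners on Markov chains.

The bounds can also be compared with those for general linear systems. In Theorem 1, $L$ has condition number at most $\kappa=(1+\gamma)/(1-\gamma)$. A solver for $Lv=r$ that makes $n$ products with $L$ or $L^\top$ is a two-sided $(n+1,n+1)$-learner. Suppose it reaches relative residual $\eta$ with probability $5/6$ on every such system. Theorem 1 for the MSBE then gives

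$$n+1\ge\frac{\ln(1/\eta)}{\ln\frac{\kappa+1}{\kappa-1}},\qquad\text{and, for symmetric systems,}\qquad T_{n+1}\Big(\frac{\kappa+1}{\kappa-1}\Big)\ge\frac1\eta .$$

For large $\kappa$ and small $\eta$, these require about $\frac12\kappa\ln(1/\eta)$ and $\frac12\sqrt\kappa\ln(1/\eta)$ products. Dereziński et al. (2026, Theorems 1.1 and 1.3) obtain the constant $\frac14$ in both cases, with no sign constraints on the matrix. Chebyshev iteration meets our second bound exactly.

### 3.2. Consequences for V-BEBF

With an empty initial basis, the V-BEBF is $v$ itself. By Theorem 1, an approximation to it computed from $m$ rounds of Bellman errors has no better worst-case guarantee than $m$ BEBFs. This holds for any architecture of the secondary learner. The V-BEBF still saves basis functions, but in the worst case it saves no rounds.

The results have two limits. First, they do not cover learners that read entries of $P$ or observe the identities of sampled successor states. Second, $S$ must be large. Some such condition is necessary, since $S+1$ Bellman errors determine $P$. For fixed $\gamma$ and $\epsilon$, the last sentence of Theorem 1 covers $k$ up to order $\log S/\log\log S$. We make no quantitative claim about $S$ in the other cases.

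## 4. Construction of the hard chains

Let $Q$ be a doubly stochastic matrix on a set $V$ of $b$ states, with reward $r_Q$. The *view* of $u\in V$ consists of the states reachable from $u$ in at most $m-1$ transitions [taken in either direction], with their rewards, the transition probabilities among them, and $u$ marked as the root. Let $\mathcal U$ be the space of functions that agree on states with isomorphic views.

### 4.1. From arbitrary learners to views

Let $S=\nu b$. A *labeling* is a bijection $\pi:\{1,\dots,\nu\}\times V\to\{1,\dots,S\}$. It places $\nu$ disjoint copies of $(Q,r_Q)$ on $S$ states, giving a pair $(Q_\pi,r_\pi)$. For $x\in\mathbb R^S$, let $\bar x(u)=\nu^{-1}\sum_ix(\pi(i,u))$ be its average over the copies.

**Proposition 3.** *Suppose each row and column of $Q$ has at most $g\le b$ nonzero entries. Let $\alpha\in(0,\frac12]$ and $\delta=\alpha^2/(81b^2m)$. Let $S$ be a multiple of $b$ with $S\ge(kb/\alpha)^{Ckg}$, where $C$ is a large absolute constant.*

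*There is a distribution of pairs $(\pi,P)$ in which $P$ is ergodic and doubly stochastic, is symmetric if $Q$ is, and satisfies $\|P-Q_\pi\|\le2\alpha$. For every [two-sided] $(m,k)$-learner run on $(P,r_\pi)$ with $\dim F\le\delta S$, with probability at least $1-\alpha$,*

$$\min_{y\in\mathcal U}\|\bar x-y\|_D\le\alpha\|x\|_D\qquad\text{for all }x\in F.$$

The perturbation is Gaussian noise on the edges of an expander. Whatever the queries are, this noise can imitate a rearrangement of states at which the queries take nearly equal values. The learner is thereby reduced to passing messages from a finite alphabet between neighboring states.

The estimate behind this adapts the tangent-space analysis of matrix completion (Candès and Recht, 2009; Bhojanapalli and Jain, 2014). Arguments with indistinguishable views go back to Angluin (1980). Celentano et al. (2020) reduced a restricted class of first-order methods on dense random matrices to message passing.

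### 4.2. From views to BEBFs

On most chains, views reveal much more than the Krylov space does. The next result supplies chains on which they do not.

**Proposition 4.** *Let $A$ act on $\mathbb R^h$ with $\|A\|\le1$, let $\|r_0\|=1$, and let $\alpha>0$. There are a doubly stochastic $Q$, symmetric if $A$ is, and a linear isometry $\iota:\mathbb R^h\to(\mathbb R^V,\|\cdot\|_D)$ such that, with the reward $r_Q=\iota r_0$,*

$$\|Q\iota-\iota A\|\le\alpha,\qquad\|Q^\top\iota-\iota A^\top\|\le\alpha,\qquad\iota^*\mathcal U\subseteq\mathcal K_m(A,r_0).$$

The construction discretizes the Gaussian Markov operator that acts as $A$ on linear functions, known as the second quantization of $A$ (Nelson, 1973).

## 5. Conclusion

The factor $\gamma^2$ per round is the exact worst-case limit of basis construction from Bellman errors, and the Chebyshev rate is the exact limit for reversible chains. Any better guarantee must depend on the number of states, on further structure of the chain, or on other access to it. The smallest number of states at which these limits take effect is not determined here.

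## Appendix

Unsubscripted norms are Euclidean or operator norms, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We first deduce the theorems from the propositions.

**Proof of Theorem 2.** Scale $r_0$ to unit length. Take $Q$ and $\iota$ from Proposition 4 and $(\pi,P)$ from Proposition 3, and let $r=r_\pi$. Let $jy$ be the function equal to $\iota y$ on every copy. Then $j$ is an isometry, $jr_0=r$, $j^*x=\iota^*\bar x$, and

$$\|Pj-jA\|\le3\alpha,\qquad\|P^\top j-jA^\top\|\le3\alpha.\tag{2}$$

Hence $\|j^*L-L_0j^*\|\le3\alpha$. Also $v-jv_0=L^{-1}(jL_0-Lj)v_0$ has $D$-norm at most $3\alpha H^2$.

Let $x$ minimize $J$ over $F$. Either $x$ is an orthogonal projection of $v$, or $Lx$ is one of $r$, so $\|x\|_D\le H$. With probability at least $1-\alpha$, the two propositions give $y\in\mathcal K_m(A,r_0)$ with $\|j^*x-y\|\le\alpha H$. Applying the contraction $j^*$ yields

$$\|v-x\|_D\ge\|v_0-y\|-4\alpha H^2,\qquad\|r-Lx\|_D\ge\|r_0-L_0y\|-5\alpha H.$$

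The values of $\sqrt{J(0)}$ in the two problems are at least $\frac12$ and differ by at most $3\alpha H^2$. Therefore $\sqrt{\rho(F)}\ge\sqrt{\rho^*}-16\alpha H^2$, and

$$\rho(F)\ge\rho^*-32\alpha H^2.\tag{3}$$

For property 2, write the optimal $y\in\mathcal K_m(A,r_0)$ as a fixed polynomial in $A$ [and $A^\top$] applied to $r_0$. By Eq. 2, the same polynomial in $P$ [and $P^\top$] maps $r$ to within $O(\alpha)$ of $jy$, with a constant depending only on the polynomial. Taking $\alpha$ small proves the theorem. ■

**Proof of Theorem 1.** For case 1, let $Ae_i=e_{i+1}$, with indices modulo $h=\lceil4m/\epsilon\rceil$. Put $w=L_0^{-1}e_0$, which is proportional to $(\gamma^i)_{0\le i<h}$. Take $r_0=L_0w$ for the MSVE and $r_0=w$ for the MSBE.

In both cases $\rho^*$ is the squared distance of $w/\|w\|$ from $\mathrm{span}(e_i:|i|<m)$. Thus

$$\rho^*=\frac{\sum_{i=m}^{h-m}\gamma^{2i}}{\sum_{i=0}^{h-1}\gamma^{2i}}\ge\gamma^{2m}\Big(1-\frac{2m}h\Big)\ge\gamma^{2m}-\frac\epsilon2 .$$

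Apply Theorem 2 with tolerance $\epsilon/2$.

For the MSVE we have $r_0=e_0$, and Proposition 4 has a small explicit solution: $Q=A\oplus A$ and $\iota y=\sqrt h\,(y,-y)$. Indeed, for $m\le i\le h-m$ the $i$th states of the two cycles have isomorphic views, so $\iota^*\mathcal U\subseteq\mathrm{span}(e_i:|i|<m)$. Proposition 3 and Eq. 3, with $b=2h$, $g=1$ and $\alpha=\epsilon/(64H^2)$, give the stated size.

For case 2, let $A=\mathrm{diag}(z_0,\dots,z_m)$ with $z_i=\cos(i\pi/m)$. Let $l_i$ be the Lagrange polynomials of these nodes, put $w_i=|l_i(1/\gamma)|^{1/2}$, and choose $r_0$ from $w$ as before. The sign of $l_i(1/\gamma)$ is $(-1)^i=T_m(z_i)$, so $\|w\|^2=T_m(1/\gamma)$. For every $p$ admitted in Eq. 1, Cauchy–Schwarz gives

$$1=\Big(\sum_il_i(1/\gamma)p(z_i)\Big)^2\le\|w\|^2\,\|p(A)w\|^2.$$

Hence $\rho^*\ge T_m(1/\gamma)^{-2}$, and Theorem 2 applies. ■

**Proof of Proposition 4.** Choose an orthonormal basis that starts with $r_0$ and whose first $n_t$ vectors span $\mathcal K_t(A,r_0)$, for each $t\le m$. Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb E\,zz'^\top=A$. They exist because $\|A\|\le1$, and they satisfy

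$$\mathbb E(\langle y,z'\rangle\mid z)=\langle Ay,z\rangle,\qquad\mathbb E(\langle y,z\rangle\mid z')=\langle A^\top y,z'\rangle.\tag{4}$$

Cut each axis into $2^q$ intervals of equal Gaussian probability, which divides $\mathbb R^h$ into equiprobable product cells. The matrix $Q'(u,u')=\Pr(z'\in u'\mid z\in u)$ is doubly stochastic, and it is symmetric if $A$ is.

Define $\iota y(u)=a_q\mathbb E(\langle y,z\rangle\mid z\in u)$. The coordinates of $z$ are independent and identically distributed, so a single constant $a_q$ makes $\iota$ an isometry. As $q\to\infty$, we have $a_q\to1$ and $\iota y\to\langle y,z\rangle$ in $L^2$. By Eq. 4, both norm bounds of the proposition hold for $Q'$ with $\alpha/2$ once $q$ is large.

Let $\mathcal U_t$ be the functions of a cell that depend only on its first $n_t$ coordinates. Independence gives $\iota^*\mathcal U_m\subseteq\mathcal K_m(A,r_0)$. Given $z$, the first $n_t$ coordinates of $z'$ are Gaussian, with a fixed covariance and with means that depend only on the first $n_{t+1}$ coordinates of $z$. Averaging over product cells gives

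$$Q'\mathcal U_t\subseteq\mathcal U_{t+1}\quad[\text{and likewise }Q'^\top\mathcal U_t\subseteq\mathcal U_{t+1}]\qquad(t<m).\tag{5}$$

The doubly stochastic matrices satisfying Eq. 5, symmetric when required, form a rational polytope. We may therefore perturb $Q'$ to have rational entries while keeping both norm bounds with $\alpha$. By König's theorem, $Q'$ is then the average of the matrices of permutations $\sigma_1,\dots,\sigma_n$, with repetitions allowed.

Free groups are residually finite, so some finite group has elements $\omega_1,\dots,\omega_n$ that satisfy no nontrivial reduced relation of length at most $2m$. Let the states of $Q$ be pairs of a cell and a group element. Let $Q$ move from $(u,\omega)$ to $(\sigma_iu,\omega\omega_i)$ with $i$ uniform. In the symmetric case, average this matrix with its transpose. On functions of the cell, $Q$ and $Q^\top$ act as $Q'$ and $Q'^\top$, so the norm bounds persist. Every view is now a tree with equal edge weights.

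Two states that agree in the first $n_m$ coordinates have isomorphic views. To see this, match the trees level by level, so that matched states at depth $i$ agree in the first $n_{m-i}$ coordinates. For $i<m-1$, Eq. 5 shows that two such states have equally many successors [and equally many predecessors] with each value of the first $n_{m-i-1}$ coordinates. Their parents agree in those coordinates and are attached in the same direction, so their children can be matched. Rewards depend only on the first coordinate and are preserved. Thus $\mathcal U\subseteq\mathcal U_m$. ■

Proposition 3 needs the following lemma.

**Lemma 5.** *Let $\theta,\zeta\in(0,1)$, $R=k/\theta$ and $\lambda=1/(32R^2)$. Let $W$ be symmetric and doubly stochastic, with $\|W-\mathbf 1\mathbf 1^\top/S\|\le\lambda$. Let $E\ni\mathbf 1$ be a subspace of $\mathbb R^S$ of dimension at most $k$. The states can be colored with at most $M=1+\lfloor(3\sqrt R/\zeta)^k\rfloor$ colors, using a special color $*$ at most $2\theta S$ times, so that the following holds.*

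*Let $\Delta$ have zero row and column sums, have norm at most $2$, and vanish on the rows and columns colored $*$. Suppose that $\Delta$ [and $\Delta^\top$] annihilates the indicator of every color class. Then some matrix $N$, supported on the support of $W$ and with zero row and column sums, satisfies*

$$\|N\|_{\mathrm F}\le7\zeta\sqrt S,\qquad Nx=\Delta x\quad[\text{and }N^\top x=\Delta^\top x]\quad\text{for all }x\in E.$$

**Proof.** We use a result of Cohen et al. (2015, Lemma 1). For any matrix with $k$ columns and any $a>0$, one can multiply at most $k/a$ rows by factors in $[0,1]$ so that all leverage scores are at most $a$. The leverage scores are the diagonal entries of the orthogonal projector onto the column space.

With $a=R/S$, this gives a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $\theta S$ of them different from $1$. It also gives a basis matrix $X$ of $\Omega E$ whose rows satisfy $\sum_sx_sx_s^\top=SI$ and $\|x_s\|^2\le R$.

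*Removing badly connected states.* By expansion,

$$\sum_s\Big\|\sum_tW_{st}x_tx_t^\top-I\Big\|_{\mathrm F}^2\le\lambda^2R^2S.$$

The set $B_0$ of states whose term exceeds $\frac1{16}$ therefore has size at most $\lambda S/2$. Starting from $B=B_0$, repeatedly add to $B$ any state $s$ with $\sum_{t\in B}W_{st}>1/(4R)$.

If $B_0$ is empty, nothing is added. Otherwise, if $|B|$ reached $2|B_0|$, we would have

$$\frac{|B|}{8R}<\sum_{s,t\in B}W_{st}\le|B|\Big(\frac{|B|}S+\lambda\Big)\le2\lambda|B|,$$

which is false. So the process stops with $|B|\le\lambda S$. Set $\Omega_{ss}=0$ and $x_s=0$ for $s\in B$. Now

$$\tfrac S2I\preceq X^\top X\preceq SI,\qquad\sum_tW_{st}x_tx_t^\top\succeq\tfrac12I\quad(s\notin B).\tag{6}$$

*The coloring.* Give the color $*$ to the states with $\Omega_{ss}\ne1$. Color every other state by the point nearest to $x_s$ in a $\zeta$-net of the ball of radius $\sqrt R$. Such a net needs at most $M-1$ points. The hypotheses on $\Delta$ give $\|\Delta X\|_{\mathrm F}\le2\zeta\sqrt S$.

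In the two-sided case put $\Delta'=\Delta$. Otherwise put $\Delta'=\Delta\Pi$, where $\Pi$ projects orthogonally onto the columns of $X$; then Eq. 6 gives $\|\Delta'\|_{\mathrm F}\le2\sqrt2\,\zeta$. In both cases $\Delta'$ vanishes on the rows and columns in $B$, and

$$\Delta'X=\Delta X,\qquad\|\Delta'X\|_{\mathrm F}^2+\|\Delta'^\top X\|_{\mathrm F}^2\le12\zeta^2S.\tag{7}$$

*The matrix $N$.* Consider the matrices $Z=YX^\top+XY'^\top$, where $Y$ and $Y'$ vanish on the rows in $B$. Moving the component of $Y$ in the column space of $X$ into the second term, we may assume that $\sum_sy_sx_s^\top=0$. Let $Z_W$ be the restriction of $Z$ to the support of $W$. Eq. 6 and expansion give

$$\begin{aligned}\|Z_W\|_{\mathrm F}^2&\ge\sum_{s,t}W_{st}\Big(\langle y_s,x_t\rangle^2+\langle x_s,y_t'\rangle^2+2\langle y_sx_s^\top,x_ty_t'^\top\rangle\Big)\\&\ge\tfrac12\big(\|Y\|_{\mathrm F}^2+\|Y'\|_{\mathrm F}^2\big)-2\lambda R\|Y\|_{\mathrm F}\|Y'\|_{\mathrm F}\\&\ge\tfrac14\big(\|Y\|_{\mathrm F}^2+\|Y'\|_{\mathrm F}^2\big).\end{aligned}$$

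Since $\langle\Delta',Z\rangle=\langle\Delta'X,Y\rangle+\langle\Delta'^\top X,Y'\rangle$, Eq. 7 yields $|\langle\Delta',Z\rangle|\le7\zeta\sqrt S\,\|Z_W\|_{\mathrm F}$.

The functional $Z_W\mapsto\langle\Delta',Z\rangle$ is thus well defined. It is represented by a matrix $N'$ in the space of these restrictions, with $\|N'\|_{\mathrm F}\le7\zeta\sqrt S$. Varying $Y$ and $Y'$ shows that $N'X=\Delta'X$ and $N'^\top X=\Delta'^\top X$.

Put $N=\Omega N'\Omega$. For $x\in E$, the vector $\Omega x$ lies in the column space of $X$. Also $\Omega\Delta=\Delta\Omega=\Delta$. Hence $Nx=\Delta x$. Likewise, $N^\top x$ equals $\Delta^\top x$ in the two-sided case and $\Omega\Pi\Delta^\top x$ otherwise. Taking $x=\mathbf 1$ shows that the row and column sums of $N$ vanish. ■

**Proof of Proposition 3.** Put $\theta=\delta/(4b)$ and $\beta=\delta^2/(16b^2)$, and take $R$ and $\lambda$ as in Lemma 5. Let $d$ be the least even integer above $4\lambda^{-2}\ln(2S)$. Set

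$$\tau=\frac\alpha{d\ln S},\qquad\zeta=\frac{\beta\tau}{14\sqrt d\,\ln S},\qquad\Lambda=bM^{2g+1},$$

with $M$ as in Lemma 5. Both $R$ and $1/\zeta$ are polynomially bounded in $(kb/\alpha)\ln S$. For large $C$, the hypothesis on $S$ therefore gives $\Lambda M\le S^{1/4}$. Every other size requirement below has the form $S\ge(kb/\alpha)^{O(1)}$.

*Step 1: the distribution.* Let $W$ be the average of $d/2$ random cyclic shifts of the $S$ states and their inverses, as in Alon and Roichman (1994). Each nontrivial eigenvalue is an average of $d/2$ independent centered cosines. Since $2Se^{-\lambda^2d/4}<1$, Hoeffding's inequality lets us fix a choice with $\|W-\mathbf 1\mathbf 1^\top/S\|\le\lambda$. This $W$ has at most $dS$ nonzero entries, each at least $1/d$.

Let $\mathcal N$ be the space of matrices supported on the support of $W$ with zero row and column sums. If $Q$ is symmetric, require them to be symmetric as well, and treat the learner as two-sided. Draw a uniform labeling $\pi$ and, independently, a standard Gaussian element $\Xi$ of $\mathcal N$. Put

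$$P=(1-\alpha)Q_\pi+\alpha W+\tau\Xi.$$

Call the draw *valid* if $|\Xi_{st}|<\ln S$ for all $s,t$. The entries have variance at most one, so this event has probability at least $\frac12$. On it, $W+\tau\Xi/\alpha$ is doubly stochastic with the same support as $W$, so $P$ has the stated properties.

The required distribution is the law conditioned on validity. We work under the unconditioned law and bound the probability that the draw is valid and the conclusion fails. We fix the learner's private randomness, and extend the learner arbitrarily to answers that no valid draw produces.

*Step 2: the posterior.* Fix the observations of the first $t$ rounds. Let $\ell(\pi)$ be the least norm of a $\Xi\in\mathcal N$ that produces them together with $\pi$. Set $\ell(\pi)=\infty$ if there is none, or if $r_\pi$ is not the observed reward. We claim that the posterior probability of $\pi$ is proportional to $e^{-\ell(\pi)^2/2}$.

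Reveal the answers one coordinate at a time. Each is a known function of $\pi$ plus $\langle\Xi,Z\rangle$, where $Z\in\mathcal N$ is determined by the earlier answers. Given $\pi$ and those answers, $\Xi$ is the least-norm solution plus a standard Gaussian orthogonal to the earlier $Z$'s. If the new $Z$ lies in their span, the answer only eliminates inconsistent labelings. Otherwise its density is a constant independent of $\pi$ times $e^{-a/2}$, where $a$ is the increase in $\ell(\pi)^2$. Bayes' rule proves the claim by induction.

*Step 3: near invariance.* Let $c_1$ be a constant coloring that does not use $*$. For $t\ge2$, let $c_t$ be the coloring of Lemma 5 for the span of $\mathbf 1$ and all queries of rounds up to $t$. To make this choice measurable, take the first suitable coloring in a fixed order. Then $c_t$ is determined by the first $t-1$ rounds.

Given a coloring $\chi$ of $V$, the *signature* of $u\in V$ lists $r_Q(u)$, the color $\chi(u)$, and the values at $u$ of $Q$ [and $Q^\top$] applied to the indicator of each color class. There are at most $\Lambda$ possible signatures.

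Under a labeling $\pi$, the coloring $c_t$ colors each copy of $V$, and so gives each state a signature. Call a copy *spoiled* if it contains the color $*$. At most $2\theta S=\delta\nu/2$ copies are spoiled.

Partition the states into *blocks*: those in spoiled copies are singletons, and the others are grouped by signature. Let $G_\pi$ be the group of permutations that preserve every block. For $\sigma\in G_\pi$, the labelings $\pi$ and $\pi'=\sigma\circ\pi$ give each copy the same coloring, give each state the same signature, and have the same blocks. The sets $G_\pi\pi$, which we call *orbits*, therefore partition the labelings.

Moreover $r_{\pi'}=r_\pi$, and for $t\ge2$ the matrix $\Delta=Q_\pi-Q_{\pi'}$ meets the hypotheses of Lemma 5. Take $N$ from that lemma, replacing it by $(N+N^\top)/2$ in the symmetric case. If $\Xi$ explains the answers under $\pi$, then $\Xi+(1-\alpha)N/\tau$ explains them under $\pi'$. Hence

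$$\ell(\pi')\le\ell(\pi)+7\zeta\sqrt S/\tau.$$

This is also true, trivially, for $t=1$.

For a valid draw, the true labeling has $\ell(\pi)\le\sqrt{dS}\ln S$. By the choice of $\zeta$, any labeling obeying this bound is at most $e^{\beta S}$ times as probable as each other member of its orbit. Summing over orbits gives the following principle.

> **(T)** Let a set of labelings be determined by the first $t$ rounds, and suppose it contains at most a fraction $p$ of every orbit. Then the probability that the draw is valid and $\pi$ lies in this set is at most $pe^{\beta S}$.

We combine (T) with concentration for permutations (Maurey, 1979). If a function $f$ on $G_\pi$ changes by at most $a$ under a transposition within a block, then for uniform $\sigma\in G_\pi$,

$$\Pr\big(|f-\mathbb Ef|\ge y\big)\le2e^{-y^2/(2Sa^2)}.\tag{8}$$

This is Azuma's inequality for the martingale that reveals $\sigma(1),\dots,\sigma(S)$.

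*Step 4: the colorings behave locally.* A *rule* $\Gamma$ assigns to each signature a distribution on colors, whose probabilities are fractions with denominators at most $S$. It recolors $V$ by drawing the color of each state independently, according to that state's signature. For a function $f$ of colorings of $V$, let $\Gamma f(\chi)$ be the expected value of $f$ after recoloring $\chi$.

Let $\mathcal F_m$ consist of the indicators that a given $u\in V$ has its signature in a given set. For $t<m$, let $\mathcal F_t$ consist of all $\Gamma f$ with $\Gamma$ a rule and $f\in\mathcal F_{t+1}$. Then

$$|\mathcal F_t|\le b\,2^\Lambda(S+1)^{2m\Lambda M}\le e^{\sqrt S}.$$

Write $\mu_t(f)$ for the average of $f$ over the $\nu$ copies colored by $c_t$.

Fix the first $t<m$ rounds and an orbit. This fixes $c_{t+1}$ and $\mu_t$. Let $\Gamma_t$ assign to each signature the frequencies of the colors of $c_{t+1}$ on its block of unspoiled states, or a fixed color if there is no such block.

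Under a uniform labeling from the orbit, the states of an unspoiled copy draw their new colors from their blocks without replacement. If these blocks all have at least $\sqrt S$ states, this is within total variation $b^2/\sqrt S$ of drawing with replacement. At most $\Lambda\sqrt S$ unspoiled copies meet a smaller block. So, for $f\in\mathcal F_{t+1}$,

$$\big|\mathbb E\,\mu_{t+1}(f)-\mu_t(\Gamma_tf)\big|\le\frac\delta2+\frac{b^2+b\Lambda}{\sqrt S}\le\delta.$$

A transposition changes $\mu_{t+1}(f)$ by at most $2b/S$. By Eq. 8, a deviation of $\delta$ from the mean has probability at most $2e^{-2\beta S}$. A union bound and (T) now show that, apart from valid draws of total probability at most $2me^{\sqrt S-\beta S}$,

$$|\mu_{t+1}(f)-\mu_t(\Gamma_tf)|\le2\delta\qquad\text{for all }t<m\text{ and }f\in\mathcal F_{t+1}.$$

It follows that, for every $f\in\mathcal F_m$, the number $\mu_m(f)$ is within $2m\delta$ of the expectation of $f$ after applying $\Gamma_1,\dots,\Gamma_{m-1}$ in turn to the constant coloring.

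In that process the initial signature of $u$ depends only on its reward, and each recoloring extends the dependence by one transition. The law of the final signature of $u$ thus depends only on the isomorphism type of its view. Consequently:

> **(V)** If $u$ and $u'$ have isomorphic views, then the distributions of their signatures under $c_m$, taken over the $\nu$ copies, are within total variation $4m\delta$.

*Step 5: the output.* Take $t=m$, so that $F$ is fixed, and let $\Pi_F$ project orthogonally onto it. For $u,u'$ with isomorphic views, let $y_\pi\in\mathbb R^S$ be the indicator of the copies of $u$ minus that of the copies of $u'$. Let $\tilde y$ be its average over each block, which is the same throughout an orbit. Property (V) and the bound on spoiled copies give

$$\|\tilde y\|^2\le\|\tilde y\|_1\le8m\delta\nu+4\cdot\tfrac12\delta\nu\le10m\delta S.$$

For $\pi$ uniform in an orbit, $y_\pi$ has mean $\tilde y$. Its covariance is at most $2I$, because entries in $[-1,1]$ are permuted independently within blocks. So $\mathbb E\|\Pi_F(y_\pi-\tilde y)\|^2\le2\delta S$, and at least half of the orbit satisfies $\|\Pi_F(y_\pi-\tilde y)\|\le2\sqrt{\delta S}$.

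Let $f$ be the Hamming distance from $y_\pi$ to the set of vectors arising from this half. A transposition changes $f$ by at most $2$, and $\Pr(f=0)\ge\frac12$. Eq. 8 gives first $\mathbb Ef\le4\sqrt S\le\delta S$, and then $\Pr(f>2\delta S)\le2e^{-2\beta S}$. When $f\le2\delta S$,

$$\|\Pi_F(y_\pi-\tilde y)\|\le2\sqrt{\delta S}+2\sqrt{2\delta S}\le5\sqrt{\delta S}.$$

By (T), this holds for all pairs $u,u'$ apart from valid draws of total probability at most $2b^2e^{-\beta S}$.

Outside the two exceptional events, $\|\Pi_Fy_\pi\|\le9\sqrt{m\delta S}$. Hence every $x\in F$ satisfies

$$|\bar x(u)-\bar x(u')|=\frac{|\langle x,y_\pi\rangle|}\nu\le9b\sqrt{m\delta}\,\|x\|_D=\alpha\|x\|_D.$$

Averaging $\bar x$ over each class of isomorphic views gives the required element of $\mathcal U$. Conditioned on validity, the failure probability is at most $4\big(me^{\sqrt S}+b^2\big)e^{-\beta S}\le\alpha$. ■
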